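\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Strict Improvement Condition for Redundant Sensors in Collaborative State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extra sensors cannot increase the steady-state error covariance of a Kalman filter, but they may leave it unchanged in some directions. Consider a process with an invertible system matrix, controllable from its noise and observable by the original sensors. Ren, Duan, Duan and Shi proved that the covariance then decreases in every direction if and only if two symplectic matrices share no stable eigenpair. This paper gives a short, self-contained proof of that theorem and of the accompanying covariance and trace inequalities. Expanding one sum of squares shows that the decrease of the covariance dominates a closed-loop Gramian. If this Gramian is singular, its kernel supplies the shared eigenpair. No Riccati comparison theorem or result on symplectic matrices is assumed. Under the same assumptions, the argument also determines the rank of the improvement without solving the Riccati equation of the enlarged network.
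\end{abstract}

\noindent\textbf{Key words:} Redundant sensors, Collaborative state estimation, Kalman filter, Algebraic Riccati equation.

\section{Introduction}

A sensor network often has more sensors than observability requires. When the network runs a Kalman filter, the value of the extra sensors is measured by $\bar P-P$, where $\bar P$ and $P$ are the steady-state error covariances without and with them. The strict inequality $\bar P>P$ is of particular interest, because it says that every nonzero linear function of the state is estimated more accurately.

\subsection{Related Works}

Ren, Duan, Duan and Shi \cite{RDDS} analyzed this difference under the assumptions recalled in Section 2. Their Theorem 1 gives $\bar P\ge P$, with a strict inequality between the traces unless the new output matrix is zero. Their main theoretical result, Theorem 2, characterizes $\bar P>P$ through the eigenvectors of two symplectic matrices. Their proof derives a Lyapunov equation for $\bar P-P$ whose forcing term itself depends on $\bar P-P$. It then analyzes the kernel of that term by nested matrix inversion identities, and finally appeals to the invariant subspace theory of Riccati equations. We know of no other proof of the theorem. The dual question, on redundant inputs in optimal control, was studied earlier by Duan, Huang, Yao and Jiang \cite{DHYJ}.

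The weak inequality $\bar P\ge P$ belongs to the classical comparison theory of Riccati equations \cite{RV,Wimmer}. It also follows from the monotonicity and convergence of the Riccati recursion; see \cite{DH} for these properties. The weak inequality alone does not identify the directions in which equality holds.

Two ideas used below are classical. The first is the description of a Riccati solution by stable eigenvectors \cite{Vaughan,Kucera}, in the inverse-free form of Pappas, Laub and Sandell \cite{PLS}. The part we need is reproved in Lemma~\ref{lem:eig}. The second is the orthogonality principle \cite{AM}: the cross-covariance of an optimal error and a competing error equals the optimal covariance. A difference of covariances is then the covariance of a difference, as in Hausman's lemma \cite{Hausman}. Lemma~\ref{lem:gap} is an algebraic form of this principle. The point of this paper is that keeping one term of the resulting sum of squares settles the strict inequality together with the weak one.

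\subsection{Contributions}

\begin{enumerate}
\item[1)] \textbf{One Inequality for Both Theorems:} \textbf{Theorems \ref{thm:1} and \ref{thm:2}} are the two theorems of \cite{RDDS} with the same numbers, with no added hypothesis. Each is deduced in a few lines from the Gramian bound of \textbf{Lemma \ref{lem:gap}}, whose proof consists of three substitutions and the expansion of a square.

\item[2)] \textbf{Rank of the Improvement:} Under the same assumptions, a fourth substitution gives \textbf{Corollary \ref{cor:rank}}. It expresses $\rank(\bar P-P)$ through the original filter and the output matrix of the new sensors.
\end{enumerate}
The sensor design algorithm in Section 4 of \cite{RDDS} is a separate subject and is not treated here.

\medskip
\noindent\textbf{Notation:} $M^T$ and $M^H$ are the transpose and conjugate transpose of $M$, and $\col(\cdot)$ stacks its arguments vertically. Symmetric matrices are compared in the semidefinite order, and $\sqrt X$ is the positive semidefinite square root of $X\ge0$. Matrices are real, while eigenvalues and eigenvectors may be complex. An eigenpair $(\lambda,z)$, $z\neq0$, is \emph{stable} if $|\lambda|<1$. A matrix is \emph{Schur stable} if all its eigenpairs are stable.

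\section{Problem Formulation and Preliminaries}

\subsection{Modeling Formulation}

The process, the original sensors and the redundant sensors are
\[
x_{k+1}=Ax_k+w_k,\qquad \bar y_k=\bar Cx_k+\bar v_k,\qquad \tilde y_k=\tilde Cx_k+\tilde v_k .
\]
Here $x_k\in\mathbb R^n$, and $w_k,\bar v_k,\tilde v_k$ are independent zero-mean white Gaussian noises with covariances $Q\ge0$, $\bar R>0$ and $\tilde R>0$. The standing hypotheses of \cite{RDDS} are as follows.

\begin{assumption}\label{as:1}
The matrix $A$ is nonsingular.
\end{assumption}

\begin{assumption}\label{as:2}
$(A,\sqrt Q)$ is controllable and $(A,\bar C)$ is observable.
\end{assumption}

Put $G_0=\bar C^T\bar R^{-1}\bar C$, $G_1=\tilde C^T\tilde R^{-1}\tilde C$ and $G=G_0+G_1$. The steady-state a priori error covariances $\bar P$ and $P$ are the positive definite solutions of the discrete-time algebraic Riccati equations (DAREs)
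\begin{equation}\label{eq:dare}
\bar P=Q+A(I+\bar PG_0)^{-1}\bar PA^T,\qquad P=Q+A(I+PG)^{-1}PA^T .
\end{equation}
The inverses exist because a product of two positive semidefinite matrices has nonnegative eigenvalues. Observability serves only to ensure that the two covariances exist.

\subsection{Problem Statement}

The symplectic matrices attached to \eqref{eq:dare} are
\[
\bar S=\begin{bmatrix}A^T+G_0A^{-1}Q&-G_0A^{-1}\\-A^{-1}Q&A^{-1}\end{bmatrix},\qquad
S=\begin{bmatrix}A^T+GA^{-1}Q&-GA^{-1}\\-A^{-1}Q&A^{-1}\end{bmatrix}.
\]

\begin{problem}
Working directly from \eqref{eq:dare}, compare $\bar P$ with $P$ and $\tr(\bar P)$ with $\tr(P)$, and decide from $\bar S$ and $S$ whether $\bar P>P$.
\end{problem}

\subsection{Preliminaries}

Let $\bar F=(I+G_0\bar P)^{-1}A^T$ and $F=(I+GP)^{-1}A^T$ be the transposed closed-loop matrices of the two filters. By definition,
\begin{equation}\label{eq:A}
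A=\bar F^T(I+\bar PG_0)=F^T(I+PG).
\end{equation}
Transposing the DAREs gives
\begin{equation}\label{eq:P}
\bar P=Q+A\bar P\bar F,\qquad P=Q+APF .
\end{equation}
Adding $G$ times the second block row of $S\col(x,y)=\lambda\col(x,y)$ to the first, and multiplying the second by $A$, puts this equation in the equivalent form
\begin{equation}\label{eq:eig}
A^Tx=\lambda(x+Gy),\qquad y=Qx+\lambda Ay .
\end{equation}
For $\bar S$, replace $G$ by $G_0$. The following lemma is classical, and is proved for completeness.

\begin{lemma}\label{lem:eig}
Under Assumptions \ref{as:1} and \ref{as:2}, $F$ is Schur stable. For $|\lambda|<1$, equations \eqref{eq:eig} hold if and only if $y=Px$ and $Fx=\lambda x$. The same is true with $G_0,\bar P,\bar F$ in place of $G,P,F$.
\end{lemma}

\begin{proof}
Let $Fx=\lambda x$ with $\lambda\in\mathbb C$, and let $y=Px$. Then \eqref{eq:A} and \eqref{eq:P} give \eqref{eq:eig}. Hence $x^Hy=x^HQx+|\lambda|^2(x+Gy)^Hy$, that is,
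\[
(1-|\lambda|^2)\,x^HPx=x^HQx+|\lambda|^2y^HGy .
\]
If $|\lambda|\ge1$, this forces $Qx=0$ and $Gy=0$. Then $A^Tx=\lambda x$, and controllability gives $x=0$. Thus $F$ is Schur stable.

Conversely, let \eqref{eq:eig} hold with $|\lambda|<1$. By $P=Q+F^TPA^T$ and \eqref{eq:A},
\[
y-Px=\lambda Ay-F^TPA^Tx=\lambda F^T\big[(I+PG)y-P(x+Gy)\big]=\lambda F^T(y-Px).
\]
Since $\lambda F^T$ is Schur stable, $y=Px$. Now $A^Tx=\lambda(I+GP)x$, which is $Fx=\lambda x$. The proof for $G_0,\bar P,\bar F$ is identical.
\end{proof}

\section{The Effects of Redundant Sensors}

Both theorems come from a lower bound on $\bar P-P$. To obtain it, note that \eqref{eq:A} offers two expressions for $A$, and either may be inserted into either equation of \eqref{eq:P}.

\begin{lemma}\label{lem:gap}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{eq:gap}
\bar P-P\ \ge\ W:=\sum_{k\ge1}(PF^k)^TG_1(PF^k).
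\end{equation}
\end{lemma}

\begin{proof}
Substituting \eqref{eq:A} into \eqref{eq:P} gives
\begin{equation}\label{eq:three}
\begin{aligned}
\bar P&=Q+\bar F^T(\bar P+\bar PG_0\bar P)\bar F,\\
P&=Q+\bar F^T(P+\bar PG_0P)F,\\
P&=Q+F^T(P+PG_0P+PG_1P)F .
\end{aligned}
\end{equation}
Each line has the form $X=M+U^TXV$, where $U$ and $V$ are Schur stable by Lemma~\ref{lem:eig}. Iterating it gives $X=\sum_{k\ge0}(U^k)^TMV^k$. With
$Z_k=\col(\sqrt Q\,F^k,\sqrt{G_0}\,PF^{k+1})$ and
$\bar Z_k=\col(\sqrt Q\,\bar F^k,\sqrt{G_0}\,\bar P\bar F^{k+1})$,
the three series read
\begin{equation}\label{eq:sums}
\bar P=\sum_{k\ge0}\bar Z_k^T\bar Z_k,\qquad
P=\sum_{k\ge0}\bar Z_k^TZ_k,\qquad
P-W=\sum_{k\ge0}Z_k^TZ_k .
\end{equation}
Since $P$ is symmetric,
\[
0\le\sum_{k\ge0}(\bar Z_k-Z_k)^T(\bar Z_k-Z_k)=\bar P-2P+(P-W)=\bar P-P-W.\qedhere
\]
\end{proof}

\begin{remark}
The bound has a simple meaning. Run both filters on the same noises. The middle identity in \eqref{eq:sums} says that the cross-covariance of their errors is $P$, so $\bar P-P$ is the covariance of the difference of the errors. The noise $\tilde v$ enters only the new filter, and $W$ is its contribution to that difference.
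\end{remark}

\begin{theorem}[{\cite[Theorem 1]{RDDS}}]\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\bar P,P$ be the positive definite solutions of \eqref{eq:dare}. Then:
\begin{enumerate}
\item[(1)] $\bar P\ge P$;
\item[(2)] $\tr(\bar P)>\tr(P)$ if and only if $\tilde C\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gap}, $\bar P-P\ge(PF)^TG_1(PF)\ge0$. If $\tilde C\neq0$, the middle matrix is nonzero because $PF$ is invertible, so its trace is positive. If $\tilde C=0$, then $G=G_0$. The roles of $\bar P$ and $P$ can then be exchanged, which gives $\bar P=P$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{RDDS}}]\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\bar P,P$ be the positive definite solutions of \eqref{eq:dare}. Then $\bar P>P$ if and only if $\bar S$ and $S$ share no stable eigenpair, that is, there are no $\lambda\in\mathbb C$ with $|\lambda|<1$ and no nonzero $z\in\mathbb C^{2n}$ such that $\bar Sz=Sz=\lambda z$.
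\end{theorem}

\begin{proof}
\textbf{Sufficiency:} Suppose that $\bar P>P$ fails. By \eqref{eq:gap}, $W$ is singular. All its summands are positive semidefinite, so
\[
\Ker W=\{x\in\mathbb C^n:\ G_1PF^kx=0\ \text{ for all }k\ge1\}.
\]
This nonzero subspace is $F$-invariant, so it contains an $x\ne0$ with $Fx=\lambda x$. By Lemma~\ref{lem:eig}, $|\lambda|<1$ and \eqref{eq:eig} holds with $y=Px$. Since $\lambda G_1y=G_1PFx=0$, it also holds with $G_0$ in place of $G$. Thus $(\lambda,\col(x,y))$ is a stable eigenpair of both $S$ and $\bar S$.

\textbf{Necessity:} If $(\lambda,\col(x,y))$ is a stable eigenpair of both matrices, Lemma~\ref{lem:eig} gives $Px=y=\bar Px$. Here $x\neq0$, since otherwise $y=0$ as well. Hence $\bar P-P$ is singular.
\end{proof}

The hypothesis $\tilde C\neq0$, which \cite{RDDS} also imposes in Theorem~\ref{thm:2}, is not needed.

\begin{remark}
The following steps of the proof in \cite{RDDS} have disappeared. Equation numbers refer to that paper.
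\begin{enumerate}
\item[(a)] The Lyapunov equation for $\bar P-P$ and the factorization of its quadratic term, (25)--(33), are replaced by the square in Lemma~\ref{lem:gap}.
\item[(b)] The nested inversion formula (36) is not needed, nor is any inequality between inverses.
\item[(c)] There is no need to prove that $\Ker(\bar P-P)$ is invariant, or to carry an eigenvector from one closed loop to the other, as in (38)--(43). The invariance of $\Ker W$ is evident, and \eqref{eq:eig} depends on $G_1$ only through $\lambda G_1y$.
\item[(d)] The invariant subspace theorem quoted there as Lemma 2 is not invoked. What is required of it is proved in Lemma~\ref{lem:eig}.
\end{enumerate}
\end{remark}

The proof of the two theorems is now complete. It used three of the four possible substitutions of \eqref{eq:A} into \eqref{eq:P}. The fourth gives a test that does not require $P$.

\begin{corollary}\label{cor:rank}
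Under Assumptions \ref{as:1} and \ref{as:2}, let $\bar W=\sum_{k\ge1}(\bar P\bar F^k)^TG_1(\bar P\bar F^k)$. Then $W\le\bar P-P\le\bar W$, and these three matrices have the same kernel. In particular,
\begin{equation}\label{eq:rank}
\rank(\bar P-P)=\rank\col\big(\tilde C\bar P\bar F,\ \tilde C\bar P\bar F^2,\ \dots,\ \tilde C\bar P\bar F^n\big),
\end{equation}
which does not depend on $\tilde R>0$.
\end{corollary}

\begin{proof}
The fourth substitution is $\bar P=Q+F^T(\bar P+PG_0\bar P+PG_1\bar P)\bar F$. Iterating it, and using $\sum_kZ_k^T\bar Z_k=P$ from \eqref{eq:sums}, gives
\begin{equation}\label{eq:cross}
\bar P-P=\sum_{k\ge1}(PF^k)^TG_1(\bar P\bar F^k).
\end{equation}
By \eqref{eq:cross} and \eqref{eq:gap},
\[
0\le\sum_{k\ge1}(\bar P\bar F^k-PF^k)^TG_1(\bar P\bar F^k-PF^k)=\bar W-2(\bar P-P)+W\le\bar W-(\bar P-P).
\]
This proves the bounds, and hence $\Ker\bar W\subseteq\Ker(\bar P-P)\subseteq\Ker W$.

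The transpose of \eqref{eq:cross} shows that $\bar P=P$ on $\Ker W$. If $x\in\Ker W$, then $Fx\in\Ker W$ and $G_1PFx=0$. Therefore $A^Tx=(I+GP)Fx=(I+G_0\bar P)Fx$, which means $\bar Fx=Fx$. It follows that $G_1\bar P\bar F^kx=G_1PF^kx=0$ for all $k\geq1$, so $x\in\Ker\bar W$. Finally, $\Ker G_1=\Ker\tilde C$, so by the Cayley--Hamilton theorem $\Ker\bar W$ is the kernel of the stacked matrix in \eqref{eq:rank}.
\end{proof}

The matrices $\bar W$ and $W$ are the usual first-order sensitivities of the two Riccati solutions in the direction $-G_1$. The two bounds are therefore of tangent-line type, and no priority is claimed for them; see \cite{FI} for convexity properties of Riccati equations.

\begin{remark}
Once \eqref{eq:eig} is written down, the invertibility of $A$ and $P$ is used only in Theorem~\ref{thm:1}(2), and controllability is used only for $|\lambda|\ge1$. All the other statements therefore hold, with the same proofs, for any $A$ with $(A,\sqrt Q)$ stabilizable and any positive semidefinite solutions of \eqref{eq:dare}. For singular $A$, eigenpairs are then defined by \eqref{eq:eig}. Theorem~\ref{thm:1}(2) does not extend in this way, since $A=0$ gives $\bar P=P=Q$.
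\end{remark}

\section{Numerical Example}

The system simulated in Section 5 of \cite{RDDS} has $A=\diag\{a_1,a_2\}=\diag\{0.9,1.1\}$, $Q=I/4$ and $G_0=3I$. Its DARE decouples. Thus $\bar P=\diag\{p_1,p_2\}$ and $\bar F=\diag\{f_1,f_2\}$, where $p_i$ is the positive root of $3p^2+(\tfrac14-a_i^2)p-\tfrac14=0$ and $f_i=a_i/(1+3p_i)$. Numerically,
\[
p_1\approx0.397,\qquad p_2\approx0.490,\qquad f_1\approx0.411,\qquad f_2\approx0.445 .
\]
For one redundant sensor $\tilde C=[c_1\ \ c_2]$, the stacked matrix in \eqref{eq:rank} has determinant $c_1c_2\,p_1p_2\,f_1f_2\,(f_2-f_1)$. Hence $\bar P>P$ exactly when $c_1c_2\neq0$. The sensor $[3\ \ 3]$ alone improves every direction, whereas one or more copies of $[3\ \ 0]$ give an improvement of rank one. This agrees with the simulations reported in \cite{RDDS}.

\section{Conclusion}

Under the assumptions of \cite{RDDS}, the decrease in covariance due to redundant sensors is at least the covariance that their own noise contributes to the error of the new filter. This bound follows from expanding one square. Its sign gives the covariance inequality, its first term gives the trace inequality, and its kernel gives the symplectic condition for strict improvement.

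\end{document}
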